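\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[title]{appendix}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{\bf How Many Posterior Log-Likelihood Values Are Needed to Estimate Real Log Canonical Thresholds?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Imai's estimator recovers the real log canonical threshold from the log-likelihood values of one posterior run at inverse temperature $t=c/\log n$.
We ask whether another function of such values can use fewer draws, or can work at a fixed $t$.
We study the worst case over realizable analytic models with threshold at most $\Lambda$ and score space of dimension at most $D$, for independent draws and $n\to\infty$.
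For $\Lambda\ge4$, $D\ge2\Lambda$ and error $\epsilon\le\Lambda/8$, Imai's estimator needs the optimal order $\Lambda^2/\epsilon^2$ of draws at its own temperature.
At any fixed $t$, with $D\ge 2\Lambda$, every estimator needs superpolynomially many draws in $\Lambda$.
For fixed $\Lambda$ there is a transition at the ordinary posterior.
If $t<1$, the number of draws is bounded in $D$.
If $t=1$, it is polynomial in $D$, with exponent tending to $\Lambda/2$ as $\epsilon\to0$.
If $t>1$, $\Lambda\ge3/2$ and $\epsilon<1/4$, it is $\exp\{(t-1-\log t)D/2+O(\sqrt D)\}$.
The last bound comes from Newton's shell theorem, which lets a model with threshold $1$ imitate a regular model with threshold $D/2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X^n=(X_1,\dots,X_n)$ be independent observations with density $q$, let $p(x|\theta)$, $\theta\in\Omega$, be a family containing $q$, and let $\varphi$ be a prior. We call the triple $(q,p,\varphi)$ a model, and we impose the analyticity assumptions listed in the Appendix. The real log canonical threshold $\lambda$ of the model is the coefficient of the penalty $\log n$ in the log marginal likelihood \citep{W09}.

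Given the data, draw $\theta_1,\dots,\theta_S$ independently from the density proportional to $p(X^n|\theta)^t\varphi(\theta)$. We call the numbers
\begin{equation*}
Y_j:=\log p(X^n|\theta_j),\qquad j=1,\dots,S,
\end{equation*}
the \emph{trace} at inverse temperature $t$.

Several estimators of $\lambda$ are functions of a trace. \cite{W13} took a difference quotient of posterior means of the log likelihood, which can be computed from one run by reweighting. \cite{Imai} replaced the quotient by $t^2$ times the posterior variance. Both use $t=c/\log n$, and so require a run separate from the one used for inference. At $t=1$, the variance is half the effective number of parameters of \cite{Gelman}. For regular models this is justified by the shifted gamma law of the trace \citep{Raftery}, but for singular models it is in general biased \citep[Section 3.4]{Imai}.

Later work has localized these estimators \citep{Lau}, corrected them for mini-batch noise \citep{Cai}, and added information from outside the trace \citep{Takio}. Each of these papers studies a particular estimator. Lower bounds for all procedures that observe sampled energies are known for partition functions \citep{Kolmogorov,Guo}, but we know of none for $\lambda$. It is therefore natural to ask whether Imai's estimator wastes draws, and whether the bias at a fixed temperature can be removed by a better function of the trace.

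In this paper, we answer both questions in the minimax sense. Let $S^*$ be the shortest trace from which $\lambda$ can be estimated within $\epsilon$, with asymptotic probability $1-\delta>1/2$, in all models with $\lambda\le\Lambda$ whose normalized scores span at most $D$ dimensions. For fixed $\delta$ we prove the following.
\begin{enumerate}
\item At $t=c/\log n$, $S^*$ has order $\Lambda^2/\epsilon^2$ when $\Lambda\ge4$, $\epsilon\le\Lambda/8$ and $D\ge2\Lambda$. Imai's estimator attains this order (Propositions \ref{p:var} and \ref{p:varlow}).
\item At any fixed $t>0$, with $\epsilon$ fixed and $D\ge2\Lambda$, $S^*$ grows faster than every power of $\Lambda$ (Proposition \ref{p:super}).
\item At a fixed $t<1$, with $\Lambda$ fixed, $S^*$ is at most polynomial in $1/\epsilon$, uniformly in $D$ (Proposition \ref{p:upper}).
\item At $t=1$, with $\Lambda$ and $\epsilon$ fixed, $S^*=O(D^{\Lambda/2})$. For each $a<\Lambda$, it has order at least $D^{a/2}$ once $\epsilon$ is small enough (Propositions \ref{p:upper} and \ref{p:one}).
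\item At a fixed $t>1$, with $\Lambda\ge3/2$ and $\epsilon<1/4$ fixed, $\log S^*=(t-1-\log t)D/2+O(\sqrt D)$ (Corollary \ref{c:cold}).
\end{enumerate}
All the lower bounds use normal models with polynomial mean functions and uniform priors.

Section \ref{sec:pre} defines $S^*$ and states the asymptotic theory that we use. Section \ref{sec:est} analyzes two estimators, and Section \ref{sec:low} proves the lower bounds. Section \ref{sec:app} gives an application to a linear network, and Section \ref{sec:dis} discusses the scope of the results.

\section{Tempered posteriors and the number of draws}
\label{sec:pre}

Define
\begin{gather*}
K(\theta):=\int q(x)\log\frac{q(x)}{p(x|\theta)}dx,\qquad
\ell_n(\theta):=\log\frac{p(X^n|\theta)}{q(X^n)},\\
J(s):=\int e^{-sK(\theta)}\varphi(\theta)d\theta,\qquad
Z_n(s):=\int e^{s\ell_n(\theta)}\varphi(\theta)d\theta .
\end{gather*}
Let $\mathcal U$ be the set of $L^2(q)$-limits of $\log\{p(\cdot|\theta)/q\}/\sqrt{2K(\theta)}$ along sequences with $0<K(\theta)\to0$. The dimension of its linear span, which may be infinite, is the \emph{score dimension}. For a regular model it is the number of parameters. For any model contained in $\{N(\mu,I_D):\mu\in\R^D\}$ it is at most $D$.

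Fix $\Lambda>0$, $1\le D\le\infty$, $\epsilon>0$ and $0<\delta<1/2$. Let $t$ be a positive constant or the sequence $c/\log n$, $c>0$. We define $S^*$ as the least $S$ for which there are measurable functions $\widehat\lambda_n:\R^S\to\R$ such that
\begin{equation*}
\limsup_{n\to\infty}\Prob\{|\widehat\lambda_n(Y_1,\dots,Y_S)-\lambda|>\epsilon\}\le\delta
\end{equation*}
for every model with $\lambda\le\Lambda$ and score dimension at most $D$. The probability is over the data and the draws. The functions may depend on $(t,\Lambda,D,\epsilon,\delta)$, but not on the model.

Write $\Gamma_a$ for a gamma variable with shape $a$ and scale one, and $\gamma_a$ for its density. We use three results of \citet[Chapters 6 and 7]{W09}; see also \citet[Section 4]{W10} and \citet[Sections 3 and 5]{W13}.
\begin{enumerate}
\item[(W1)] $J(s)\sim Cs^{-\lambda}(\log s)^{\mathfrak m-1}$ as $s\to\infty$, where $C>0$ and $\mathfrak m$ is the multiplicity.
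\item[(W2)] There are variables $\Xi_n=O_p(1)$ such that $|\ell_n(\theta)+nK(\theta)|\le\Xi_n\sqrt{nK(\theta)}$ whenever $K(\theta)>0$.
\item[(W3)] Let $\xi$ be the centered Gaussian process on $\mathcal U$ whose covariance is the inner product of $L^2(q)$. There are constants $c_n>0$ and a probability measure $\pi$ on the unit vectors of $\mathcal U$ such that, jointly for finitely many $s>0$,
\begin{equation*}
c_nZ_n(s)\xrightarrow{d}Z(s):=s^{-\lambda}G(\sqrt s),\qquad
G(z):=\int\E_r\{e^{zr\xi(u)}\}\,\pi(du).
\end{equation*}
Here $\E_r$ averages over $r=\sqrt{2\Gamma_\lambda}$ only.
\end{enumerate}
Watanabe's process is $\sqrt2\,\xi$. The convergence in (W3) is joint because his expansion writes each $c_nZ_n(s)$, up to $o_p(1)$, as a continuous functional of the same empirical process.

We also need Kummer's function $\Phi(a,b,x):=\sum_{j\ge0}(a)_jx^j/\{(b)_jj!\}$, where $(a)_j$ is the rising factorial. It satisfies $\Phi(b,b,x)=e^x$ and
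\begin{equation}
\Phi(a,b,x)=\frac{\Gamma(b)}{\Gamma(a)\Gamma(b-a)}\int_0^1v^{a-1}(1-v)^{b-a-1}e^{xv}dv,\qquad 0<a<b. \label{euler}
\end{equation}
Let $\sigma$ be uniform on the unit sphere of $\R^d$ and independent of $r=\sqrt{2\Gamma_a}$. Expanding the exponential and using $\E\sigma_1^{2j}=(1/2)_j/(d/2)_j$, we obtain
\begin{equation}
\E\exp\{\sqrt s\,r\langle\sigma,g\rangle\}=\Phi(a,d/2,s|g|^2/2),\qquad g\in\R^d. \label{sphere}
\end{equation}
Finally, the Cauchy--Schwarz inequality gives
\begin{equation}
\|\gamma_a'\|_1=\E|(a-1)/\Gamma_a-1|\le(a-2)^{-1/2},\qquad a>2. \label{gammader}
\end{equation}
We put $I(t):=t-1-\log t$, and write $\TV$ for the total variation distance, with values in $[0,1]$. Constants denoted by $C$ may change from line to line.

\section{Estimators based on one trace}
\label{sec:est}

\subsection{Estimator $\widehat{\lambda_{\mathbb V}}$}

Let $\widehat{\lambda_{\mathbb V}}:=t^2\sum_j(Y_j-\bar Y)^2/(S-1)$ be the estimator of \cite{Imai}, computed from $S$ draws.

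\begin{prop}\label{p:var}
Let $t=c/\log n$. For every $D\le\infty$, the estimator $\widehat{\lambda_{\mathbb V}}$ gives
\begin{equation*}
S^*\le2+\frac{2\Lambda^2+6\Lambda}{\delta\epsilon^2}.
\end{equation*}
\end{prop}

\begin{proof}
By (W2), $|\ell_n+nK|\le\tau nK+\Xi_n^2/(4\tau)$ for $0<\tau<1$. Since $t\Xi_n^2=o_p(1)$, for each $v>0$ we have
\begin{equation*}
e^{o_p(1)}J\{(1+\tau)vnt\}\le Z_n(vt)\le e^{o_p(1)}J\{(1-\tau)vnt\}.
\end{equation*}
As $\tau$ is arbitrary, (W1) gives $Z_n(vt)/Z_n(t)\to v^{-\lambda}$ in probability. This ratio is the conditional moment generating function of $-t\ell_n(\theta_1)$ at $1-v$. Hence the variables $-t\ell_n(\theta_j)$ converge jointly in law to independent copies of $\Gamma_\lambda$. The sample variance of such copies has mean $\lambda$ and variance $6\lambda/S+2\lambda^2/(S-1)$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Estimator $\widehat{\lambda_{\mathbb X}}$}

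Now let $t$ be fixed. We reweight the trace to other temperatures, as \cite{W13} does, and then extrapolate to inverse temperature zero. Define $z_0\in(0,1)$ by $(1-z_0)^{-\Lambda-1/2}=1+\delta/8$, and put
\begin{gather*}
h:=\min\{z_0/11,\sqrt t/4\},\qquad k:=\lceil\log_2(20/\epsilon)\rceil,\\
z_i:=h(1+i/k),\qquad w_i:=\prod_{j\ne i}\frac{z_j}{z_j-z_i}\qquad(0\le i,j\le k).
\end{gather*}
For a positive function $\zeta$, let
\begin{equation*}
T(\zeta):=\frac1{\log(4/3)}\sum_{i=0}^kw_i\log\frac{\zeta(z_i^2)\,\zeta(3z_i^2)}{\zeta(2z_i^2)^2}.
\end{equation*}
The estimator is
\begin{equation*}
\widehat{\lambda_{\mathbb X}}:=T(\widehat Z),\qquad\widehat Z(s):=\frac1S\sum_{j=1}^Se^{(s-t)Y_j}.
\end{equation*}
Multiplying $\zeta(s)$ by the exponential of an affine function of $s$ leaves $T(\zeta)$ unchanged. Thus the unknown quantities $q(X^n)$ and $Z_n(t)$ cancel.

\begin{prop}\label{p:upper}
Let $t>0$ be fixed. There is $C=C(t,\Lambda,\delta)$ such that, for $\epsilon\le1/2$, the estimator $\widehat{\lambda_{\mathbb X}}$ gives $S^*\le\epsilon^{-C}A$, where
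\begin{equation*}
A:=\begin{cases}
1,&t<1,\ D\le\infty,\\
D^{\Lambda/2},&t=1,\ D<\infty,\\
\exp\{DI(t)/2+C\sqrt D\},&t>1,\ D<\infty.
\end{cases}
\end{equation*}
\end{prop}

\begin{proof}
All constants depend only on $(t,\Lambda,\delta)$.

First, we bound $G$ near zero. From $r|\xi|\le(r^2+\xi^2)/2$,
\begin{equation*}
\E\int\E_r\{e^{z_0r|\xi(u)|}-1\}\pi(du)\le(1-z_0)^{-\lambda-1/2}-1\le\delta/8.
\end{equation*}
Therefore, with probability at least $1-\delta/4$,
\begin{equation}
G\text{ is holomorphic and }|G-1|\le1/2\text{ on }|z|<z_0. \label{good1}
\end{equation}

Second, we show that with probability at least $1-\delta/2$,
\begin{equation}
Z(t)\le CA. \label{good2}
\end{equation}
For $t<1$ this follows from $\E Z(t)=\{t(1-t)\}^{-\lambda}$. Let $t\ge1$. Enlarging $D$, we may assume $b:=D/2\ge2\Lambda+2$, so that $b':=b-\Lambda-1\ge b/2$. Embed the span of $\mathcal U$ isometrically in $\R^D$ and write $\xi(u)=\langle g,u\rangle$ with $g\sim N(0,I_D)$. Put $y=|g|^2/2$. By (\ref{sphere}),
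\begin{equation*}
\E\{Z(t)\,|\,y\}=t^{-\lambda}\Phi(\lambda,b,ty)\le\Phi(\Lambda,b,ty).
\end{equation*}
With probability at least $1-\delta/4$ we have $y-b'\le C\sqrt b$; assume this. The constant in (\ref{euler}) is at most $Cb^\Lambda$. For $t=1$, the inequality $\log(1-v)\le-v-v^2/2$ gives
\begin{equation*}
\Phi(\Lambda,b,y)\le Cb^\Lambda\int_0^\infty v^{\Lambda-1}e^{C\sqrt b\,v-bv^2/4}dv\le Cb^{\Lambda/2}.
\end{equation*}
For $t>1$, the inequality $tv+\log(1-v)\le I(t)$ gives $\Phi(\Lambda,b,ty)\le Cb^\Lambda e^{bI(t)+C\sqrt b}$. Markov's inequality, conditionally on $y$, proves (\ref{good2}).

Third, we bound the extrapolation error. Under (\ref{good1}), the function
\begin{equation*}
H(z):=\frac{\log G(z)+\log G(\sqrt3z)-2\log G(\sqrt2z)}{\log(4/3)}
\end{equation*}
is holomorphic near the disc $|z|\le6h$, with $H(0)=0$ and $|H|\le4\log2/\log(4/3)<10$. The $w_i$ are the Lagrange weights at zero, so $T(Z)=\lambda+\sum_iw_iH(z_i)$. Hermite's remainder formula on the circle $|z|=6h$ yields
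\begin{equation}
|T(Z)-\lambda|\le10\prod_{i=0}^k\frac{z_i}{6h-z_i}\le10\cdot2^{-k-1}\le\epsilon/4. \label{extrap}
\end{equation}
We also record that
\begin{equation}
\sum_i|w_i|\le\sum_i\frac{(2k)^k}{i!(k-i)!}\le(4e)^k. \label{weights}
\end{equation}

Finally, we bound the sampling error. Let $s$ range over the at most $3(k+1)$ points at which $T$ evaluates its argument. Put $\nu=h^2/(2t)$ and $s'=s-\nu(t-s)$. Both $s$ and $s'$ lie in $[h^2/2,12h^2]$, where (\ref{good1}) gives $1/2\le Z\le C$. By (W3), (\ref{good2}), (\ref{extrap}) and the portmanteau theorem, with probability at least $1-3\delta/4-o(1)$,
\begin{equation*}
|T(Z_n)-\lambda|<\epsilon/2,\quad c_nZ_n(t)<CA,\quad c_nZ_n(s)>1/3,\quad c_nZ_n(s')<C
\end{equation*}
for all such $s$. Condition on data with these properties. The variables $V_j=e^{(s-t)\ell_n(\theta_j)}Z_n(t)/Z_n(s)$ are independent with mean one, and
\begin{equation*}
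\E V_j^{1+\nu}=\frac{Z_n(t)^\nu Z_n(s')}{Z_n(s)^{1+\nu}}\le CA^\nu.
\end{equation*}
For $0\le\nu\le1$, the $(1+\nu)$th absolute moment of a sum of independent centered variables is at most twice the sum of their $(1+\nu)$th absolute moments \citep{vBE}. Hence $\E|\bar V-1|^{1+\nu}\le C(A/S)^\nu$.

Let $\tau=\epsilon/\{56(4e)^k\}$. If $|\bar V-1|\le\tau$ for every $s$, then $|\log\bar V|\le2\tau$, and (\ref{weights}) gives $|T(\widehat Z)-T(Z_n)|\le\epsilon/2$. This fails with probability at most $C(k+1)\tau^{-1-\nu}(A/S)^\nu$. Since $1/\tau\le\epsilon^{-C}$, that probability is at most $\delta/4$ when $S\ge\epsilon^{-C}A$ with $C$ large enough.
\end{proof}

The factor $A$ is the cost of reweighting. Such costs are familiar for importance sampling \citep{CD}. The next section bounds the cost of every estimator based on the trace, whether or not it reweights.

\section{Lower bounds}
\label{sec:low}

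\subsection{Products of normal blocks}

For an integer $d\ge1$ and a rational $a\in[0,d/2]$, the \emph{block} $\B(a,d)$ has likelihood $N(\mu,I_d)$ and true mean zero. Its mean $\mu$ is parametrized as follows.
\begin{itemize}
\item If $a=0$, then $\mu=0$ and there is no parameter.
\item If $a=d/2$, then $\mu$ is the parameter, with the uniform prior on the unit ball. This block is regular.
\item Otherwise, write $a=i/(4l)$ with positive integers $i,l$, and let $\mu=|\alpha|^{2l}\beta$, where $\alpha$ and $\beta$ are independent and uniform on the unit balls of $\R^i$ and $\R^d$.
\end{itemize}
In the last case $|\alpha|^{2l}$ has density $2av^{2a-1}$ on $[0,1]$. The prior density of $\mu$ on the unit ball is therefore proportional to $\int_{|\mu|}^1v^{2a-1-d}dv$, that is, to $|\mu|^{2a-d}-1$.

A product of blocks has independent coordinates and independent priors. We consider only products with $\sum a>0$. For these, $K=|\mu|^2/2$, and the log density ratio is polynomial in the parameter with second moment $2K+K^2$. Hence the assumptions of the Appendix hold. The score dimension is at most $D=\sum d$. Scaling gives $J(s)\sim Cs^{-\sum a}$, so $\lambda=\sum a$ by (W1).

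Within a block, put $g=\sqrt n\bar X$, $y=|g|^2/2$, $w=\sqrt n\mu$ and $U=|w-g|^2/2$. Then
\begin{equation*}
\log p(X^n|\theta)=\rho_n-\sum_{\rm blocks}U,\qquad
\rho_n:=-\frac{nD}2\log(2\pi)-\frac12\sum_{i=1}^n|X_i-\bar X|^2,
\end{equation*}
where $\rho_n$ is computed from all $D$ coordinates. The vectors $g$ are independent and standard normal, so $y\sim\Gamma_{d/2}$. They are independent of $\rho_n$, which is a constant minus $\Gamma_{(n-1)D/2}$.

The blocks are independent under the posterior. For fixed $t$, $g$ and $a>0$, monotone convergence shows that the posterior of $w$ converges in total variation to the density proportional to
\begin{equation}
|w|^{2a-d}e^{-t|w-g|^2/2}. \label{limpost}
\end{equation}
Let $P_{a,d,y}$ be the law of $U$ under (\ref{limpost}), and let $P_{0,d,y}$ be the point mass at $y$. Polar coordinates and (\ref{sphere}) give
\begin{equation}
\int e^{-(s-t)U}P_{a,d,y}(dU)=\frac{s^{-a}e^{-sy}\Phi(a,d/2,sy)}{t^{-a}e^{-ty}\Phi(a,d/2,ty)},\qquad s>0. \label{laplace}
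\end{equation}
In particular, $P_{d/2,d,y}$ is the law of $\Gamma_{d/2}/t$. We call the convolution of the $P_{a,d,y}$ over all blocks the \emph{energy law} of the product. It is random through the variables $y$.

For the rest of this section, put $\eta:=1/2-\delta$.

\begin{lem}\label{l:two}
Let $t$ be fixed. Consider two products of total dimension $D$ whose thresholds are at most $\Lambda$ and differ by more than $2\epsilon$. Suppose that their variables $y$ can be coupled so that, with probability at least $1-\eta$, their energy laws are within total variation distance $\tau$. Then $S^*\ge\eta/\tau$.
\end{lem}

\begin{proof}
In each model, $(\rho_n-Y_j)_{j\le S}$ is independent of $\rho_n$. By bounded convergence, it converges in total variation to $S$ conditionally independent draws from the energy law. The law of $\rho_n$ is the same in both models. Thus the distance between the two traces has upper limit at most $\eta+S\tau$. An estimator with the required accuracy forces its lower limit to be at least $1-2\delta=2\eta$.
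\end{proof}

\subsection{Inverse temperature $c/\log n$}

\begin{prop}\label{p:varlow}
Let $t=c/\log n$, $\Lambda>2+2\epsilon$ and $D\ge2\Lambda$. Then
\begin{equation*}
S^*\ge(1-2\delta)^2(\Lambda-2-2\epsilon)^2/\epsilon^2.
\end{equation*}
\end{prop}

\begin{proof}
We may assume $D<\infty$. Compare $\B(a,D)$ and $\B(a',D)$, where $2<a<a'<\Lambda$ are rational and $a'-a>2\epsilon$. In the first model, $w'=\sqrt t\,w$ has posterior density proportional to
\begin{equation*}
\{|w'|^{2a-D}-(nt)^{a-D/2}\}_+\,e^{-|w'-\sqrt tg|^2/2}.
\end{equation*}
By dominated convergence and continuity of translations in $L^1$, the law of $tU=|w'-\sqrt tg|^2/2$ converges in total variation to that of $\Gamma_a$, for each $g$.

Write $tY_j=(t\rho_n-a)-(tU_j-a)$. By (\ref{gammader}), the distance between the laws of $t\rho_n-a$ and $t\rho_n$ is $O\{1/(t\sqrt n)\}$, which tends to zero. The same holds for $a'$. So, with $f_u(x):=\gamma_u(x+u)$, a successful estimator requires
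\begin{equation*}
1-2\delta\le\TV(f_a^{\otimes S},f_{a'}^{\otimes S})\le\sqrt S\,\|\sqrt{f_a}-\sqrt{f_{a'}}\|_2.
\end{equation*}
The score of $f_u$ is $\log\Gamma_u-\psi(u)+(u-1)/\Gamma_u-1$, where $\psi$ is the digamma function. Since $\psi'(u)\le1/(u-1)$, its variance is
\begin{equation*}
\psi'(u)+\frac1{u-2}-\frac2{u-1}\le\frac1{(u-2)^2}.
\end{equation*}
Integrating $\partial_u\sqrt{f_u}$ gives $\|\sqrt{f_a}-\sqrt{f_{a'}}\|_2\le(a'-a)/\{2(a-2)\}$. Now let $a'\to\Lambda$ and $a\to\Lambda-2\epsilon$.
\end{proof}

If $\Lambda\ge4$ and $\epsilon\le\Lambda/8$, then $\Lambda-2-2\epsilon\ge\Lambda/4$. Propositions \ref{p:var} and \ref{p:varlow} then agree up to a factor depending only on $\delta$.

\subsection{Inverse temperatures above one}

For $a=1$, the factor $|w|^{2-d}$ in (\ref{limpost}) is the harmonic prior of \cite{Stein}. The likelihood is constant on spheres around $g$, and on those that do not enclose the origin the harmonic prior has a constant average. This makes it hard to distinguish from a flat prior.

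\begin{prop}\label{p:newton}
For $t>1$, $d\ge3$ and $y>0$,
\begin{equation*}
\TV(P_{1,d,y},P_{d/2,d,y})\le\Prob(\Gamma_{d/2}>ty)\le t^{d/2}e^{-(t-1)y}.
\end{equation*}
\end{prop}

\begin{proof}
By Newton's theorem \citep[Theorem 9.7]{LL}, the average of $|w|^{2-d}$ over the sphere of radius $r$ around $g$ is $\max(r,|g|)^{2-d}$. Hence $P_{1,d,y}$ is obtained by multiplying $P_{d/2,d,y}$ by $\min\{1,(y/U)^{d/2-1}\}$ and normalizing. The normalizing constant is at most one, so $P_{1,d,y}\ge P_{d/2,d,y}$ on $\{U\le y\}$. The distance is therefore at most $P_{d/2,d,y}(U>y)$, which is the first bound. The second is Markov's inequality for $\exp\{(1-1/t)\Gamma_{d/2}\}$.
\end{proof}

\begin{cor}\label{c:cold}
Fix $t>1$, $\Lambda\ge3/2$, $\epsilon<1/4$ and $\delta<1/2$. As $D\to\infty$,
\begin{equation*}
\log S^*=\frac D2(t-1-\log t)+O(\sqrt D).
\end{equation*}
\end{cor}

\begin{proof}
The upper bound is Proposition \ref{p:upper}. For the lower bound, compare $\B(1,D)$ with $\B(1,D-1)\times\B(1/2,1)$. Their thresholds are $1$ and $3/2$. Let $y'$ and $y''$ be the variables of the second model, and give the first model the variable $y'+y''$. By Proposition \ref{p:newton}, both energy laws are within $t^{D/2}e^{-(t-1)y'}$ of the law of $\Gamma_{D/2}/t$. With probability at least $1-\eta$ we have $y'\ge D/2-C\sqrt D$. Apply Lemma \ref{l:two} with $\tau=2\exp\{-DI(t)/2+C(t-1)\sqrt D\}$.
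\end{proof}

\subsection{Fixed temperatures and the ordinary posterior}

The remaining bounds use three kinds of block. One block changes the threshold. Several one-dimensional blocks make the low cumulants of the energy law vary from one data set to another, which hides the effect of the first block on those cumulants. One large block smooths away what is left. Combining moment matching with smoothing is a standard device for mixtures; see, for example, \cite{WY}. Here the moments are matched by coupling the two data sets.

Fix $t>0$, an integer $k\ge1$ and a rational $a_0\in(0,1/2)$. Let $\kappa(y)\in\R^k$ be the vector of the first $k$ cumulants of $P_{a_0,1,y}$. For independent $y_i\sim\Gamma_{1/2}$, put $\Sigma_R:=\sum_{i=1}^R\kappa(y_i)$. For $v\in\R^k$, let $\omega_R(v)$ be the total variation distance between the laws of $\Sigma_R$ and $\Sigma_R+v$.

\begin{lem}\label{l:cum}
We have $\omega_k(v)\to0$ as $v\to0$. For each $v$, we have $\omega_R(v)\to0$ as $R\to\infty$.
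\end{lem}

\begin{proof}
Let $F(x)=\log\Phi(a_0,1/2,x)-x$. By (\ref{laplace}), $\kappa_j(y)$ equals $(-y)^jF^{(j)}(ty)$ plus a constant. By (\ref{euler}), $F$ is the cumulant generating function of a bounded nonconstant variable. It is thus real analytic and strictly convex on $\R$, with bounded derivative. So it is not a polynomial, and infinitely many of its Taylor coefficients $F_i$ at zero are nonzero.

The coefficient of $y^i$ in $\sum_{j=1}^ke_jy^jF^{(j)}(ty)$ is
\begin{equation*}
F_it^i\sum_{j=1}^ke_jt^{-j}\,i(i-1)\cdots(i-j+1).
\end{equation*}
If this vanishes for all $i\ge1$, then the last sum is a polynomial in $i$ with infinitely many zeros, and every $e_j$ is zero. Hence $\kappa_1',\dots,\kappa_k'$ are linearly independent on $(0,\infty)$. The Jacobian $\det\{\kappa_j'(y_i)\}$ of $\Sigma_k$ is therefore a nonzero analytic function, and vanishes only on a null set. It follows that $\Sigma_k$ has a density $f$. The first claim is continuity of translations in $L^1$.

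For the second claim we use the argument of \cite{Mineka}. Since $\omega_R(v)$ is subadditive in $v$ and nonincreasing in $R$, we may take $v$ small and $R$ a multiple of $k$. Then $f_0=\min\{f,f(\cdot+v)\}$ has positive mass, and $f\ge\{f_0+f_0(\cdot-v)\}/2$. So, with a fixed positive probability, each group of $k$ summands contains an independent term equal to $0$ or $v$ with equal probabilities. Conditionally on everything except these terms, $\Sigma_R$ is a constant plus $v$ times a ${\rm Binomial}(N,1/2)$ variable, where $N\to\infty$ in probability. The distance between this binomial law and its shift by one is $O(N^{-1/2})$.
\end{proof}

For a law on $\R$ with density $f$, define
\begin{equation*}
N_k(f):=\inf_{\tilde f}\bigl\{\|f-\tilde f\|_1+\|\tilde f^{(k)}\|_1\bigr\},
\end{equation*}
where $\tilde f$ has integrable weak derivatives of orders $0,\dots,k$. Translation and reflection preserve $N_k$, and convolution with a probability law does not increase it. Suppose that $P$ and $Q$ have the same moments of order less than $k$, and $k$th absolute moments at most $C_0$. Taylor's formula in $L^1$ gives $\|\tilde f*(P-Q)\|_1\le2C_0\|\tilde f^{(k)}\|_1$, and so
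\begin{equation}
\TV(f*P,f*Q)\le(1+C_0)N_k(f). \label{smooth}
\end{equation}

\begin{lem}\label{l:mask}
The following hold for all large $d$, with $C$ independent of $d$ and $y$.
\begin{enumerate}
\item[(i)] For fixed $t$ and $k$, $N_k(P_{d/2,d,y})\le Cd^{-k/2}$.
\item[(ii)] For $t=1$, fixed $0<a<k$ and fixed $L$, $N_k(P_{a,d,y})\le Cd^{-a/2}$ whenever $|y-d/2|\le L\sqrt d$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $b=d/2$. The density $\gamma_b$ is the convolution of $k$ copies of $\gamma_{b/k}$. By (\ref{gammader}), $\|\gamma_b^{(k)}\|_1\le(b/k-2)^{-k/2}$, which proves (i).

For (ii), put $b'=b-a-1$. By (\ref{euler}) and (\ref{laplace}), $P_{a,d,y}$ is the law of $y+\Gamma_a-V$, where $V$ is independent of $\Gamma_a$ and has density
\begin{equation*}
f(v)\propto v^{a-1}\Psi(v),\qquad\Psi(v):=e^v(1-v/y)_+^{b'},\qquad v>0.
\end{equation*}
It suffices to bound $N_k(f)$. Let $x=v/\sqrt b$. For $0\le j\le k$ and $v<y$,
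\begin{equation*}
\Psi^{(j)}(v)=b^{-j/2}Q_j(x)\,e^v(1-v/y)^{b'-j},
\end{equation*}
where $Q_0=1$ and
\begin{equation*}
Q_{j+1}(x)=\Bigl(1-\frac{\sqrt b\,x}y\Bigr)Q_j'(x)+\frac{\sqrt b\,(y-b'+j)-bx}{y}\,Q_j(x).
\end{equation*}
The $Q_j$ are polynomials of degree at most $j$ with bounded coefficients. From $\log(1-u)\le-u-u^2/2$ we obtain $e^v(1-v/y)^{b'-j}\le e^{Cx-x^2/4}$. Since $b^{-j/2}=x^jv^{-j}$, it follows that $|\Psi^{(j)}(v)|\le Cv^{-j}$. As $b'>k$, these derivatives vanish continuously at $v=y$.

The inequality $\log(1-u)\ge-u-u^2$, valid for $0\le u\le1/2$, gives $\Psi\ge1/C$ on $[0,\sqrt b]$. So the normalizing constant of $f$ is at least $b^{a/2}/C$. Let $\tilde f=\chi f$, where $\chi$ is a fixed smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Then $\|f-\tilde f\|_1\le Cb^{-a/2}$. By Leibniz's rule, $|\tilde f^{(k)}(v)|\le Cb^{-a/2}v^{a-1-k}$ for $v\ge1$. This is integrable because $k>a$.
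\end{proof}

We now compare the products
\begin{align*}
M_0&:=\B(a,d)\times\B(a_0,1)^R\times\B(0,d_1),\\
M_1&:=\B(a,d)\times\B(a_0,1)^R\times\B(a_1,d_1),
\end{align*}
whose thresholds differ by $a_1$. Let $\Delta(y)\in\R^k$ be the first $k$ cumulants of $P_{a_1,d_1,y}$ minus those of $P_{0,d_1,y}$.

\begin{lem}\label{l:couple}
Suppose that $k=1$, or that
\begin{equation}
\E\,\omega_R\{\Delta(\Gamma_{d_1/2})\}\le\eta/3. \label{overlap}
\end{equation}
Then there are $C$ and $L$, independent of $(a,d)$, and a coupling under which, with probability at least $1-\eta$, the energy laws of $M_0$ and $M_1$ are within total variation distance
\begin{equation*}
C\sup\{N_k(P_{a,d,y}):y>0,\ |y-d/2|\le L\sqrt d\}.
\end{equation*}
\end{lem}

\begin{proof}
Give the two first blocks the same variable $y$, and the two last blocks the same variable $y'$. Given $y'$, couple the middle blocks so that their cumulant sums satisfy $\Sigma_R^{(0)}=\Sigma_R^{(1)}+\Delta(y')$ with probability $1-\omega_R\{\Delta(y')\}$. In each model the conditional law of the middle variables does not depend on $(y,y')$, so this is a valid coupling.

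Let $P$ and $Q$ be the convolutions over the middle and last blocks in $M_0$ and $M_1$. Cumulants add under convolution. So, by (\ref{overlap}), $P$ and $Q$ have the same moments of order less than $k$ with probability at least $1-\eta/3$. For $k=1$ this holds trivially. Their $k$th absolute moments are finite random variables whose laws do not involve $(a,d)$. Hence both are at most some constant $C_0$ with probability at least $1-\eta/3$. By Chebyshev's inequality, $|y-d/2|\le L\sqrt d$ with probability at least $1-\eta/3$ for a suitable $L$. Now apply (\ref{smooth}).
\end{proof}

\begin{prop}\label{p:super}
Fix $t>0$, $\epsilon>0$, $\delta<1/2$ and an integer $k\ge1$. There is $C$ such that $S^*\ge\Lambda^{k/2}/C$ for all large $\Lambda$ and all $D\ge2\Lambda$.
\end{prop}

\begin{proof}
Take $a_0=1/4$, $d_1=\lfloor4\epsilon\rfloor+1$ and $a_1=d_1/2>2\epsilon$. By Lemma \ref{l:cum} and bounded convergence, (\ref{overlap}) holds for some $R$ independent of $\Lambda$. Put $d=\lfloor2\Lambda\rfloor-R-d_1$ and $a=d/2$. Both models have total dimension $\lfloor2\Lambda\rfloor$, and hence threshold at most $\Lambda$. Lemmas \ref{l:two}, \ref{l:mask}(i) and \ref{l:couple} give the result, since $S^*$ is nondecreasing in $D$.
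\end{proof}

\begin{prop}\label{p:one}
Let $t=1$, and fix $0<a<\Lambda$ and $\delta<1/2$. There is $\epsilon_0>0$ such that, for each $\epsilon<\epsilon_0$, there is $C$ with $S^*\ge D^{a/2}/C$ for all large $D$. If $a<1$, one may take $\epsilon_0=(\Lambda-a)/2$.
\end{prop}

\begin{proof}
Increasing $a$ slightly, we may assume that it is rational. Take an integer $k>a$, and put $R=k$ and $d_1=1$. Choose $a_0$ with $a+ka_0<\Lambda$. For each $y$, the function $s\mapsto\log\{s^{-a_1}\Phi(a_1,1/2,sy)\}$ and all its derivatives at $s=1$ tend to zero as $a_1\to0$. By (\ref{laplace}), $\Delta(y)\to0$. By Lemma \ref{l:cum} and bounded convergence, (\ref{overlap}) holds for some rational $a_1\in(0,1/2)$ with $a+ka_0+a_1\le\Lambda$. Put $\epsilon_0=a_1/2$ and $d=D-k-1$, and apply Lemmas \ref{l:two}, \ref{l:mask}(ii) and \ref{l:couple}.

For the last claim, let $\epsilon<(\Lambda-a)/2$. Increase $a$ to a rational that is still below $\min(1,\Lambda-2\epsilon)$. Take $k=1$, $R=0$, a rational $a_1\in(2\epsilon,\Lambda-a)$, $d_1=\lceil2a_1\rceil$ and $d=D-d_1$, and apply the same lemmas.
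\end{proof}

Thus, at $t=1$, $S^*$ grows at least as a positive power of $D$ for every $\epsilon<\Lambda/2$. For $\epsilon\ge\Lambda/2$ the constant estimate $\Lambda/2$ suffices. Combining Propositions \ref{p:upper} and \ref{p:one} identifies the exponent for small $\epsilon$.

\begin{cor}\label{c:one}
Let $t=1$. For every $\Lambda>0$ and $\delta<1/2$,
\begin{equation*}
\lim_{\epsilon\to0}\liminf_{D\to\infty}\frac{\log S^*}{\log D}
=\lim_{\epsilon\to0}\limsup_{D\to\infty}\frac{\log S^*}{\log D}=\frac\Lambda2.
\end{equation*}
\end{cor}

\section{Application to a linear network}
\label{sec:app}

The harmonic prior arises from a uniform prior in a familiar singular model. Consider a linear network with a constant input, two hidden units and $D\ge3$ outputs:
\begin{equation*}
X\sim N(W\alpha,I_D),\qquad\alpha\in\R^2,\quad W\in\R^{D\times2}.
\end{equation*}
Let the true mean be zero, and let $\alpha$ and $W$ be independent and uniform on Euclidean unit balls. We compare the network with the regular model $\B(D/2,D)$. \cite{Imai} reduces the variance of the estimator by averaging over independent data sets, so we allow several data sets here.

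\begin{cor}\label{c:net}
The network has $\lambda=1$ and the regular model has $\lambda=D/2$. Fix $t>1$, and divide $S$ draws in a fixed way among independent data sets of size $n$. The total variation distance between the two joint laws of the data sets and the traces has upper limit, as $n\to\infty$, at most
\begin{equation*}
S\Bigl\{\frac{4t}{(1+t)^2}\Bigr\}^{D/2}.
\end{equation*}
\end{cor}

\begin{proof}
By rotation invariance, $\mu=W\alpha$ is distributed as $|\alpha|$ times the first column of $W$. That column has a bounded, compactly supported radial density $f(|\cdot|)$, and $|\alpha|$ has density $2v$ on $[0,1]$. So $\mu$ has density
\begin{equation*}
2|\mu|^{2-D}\int_{|\mu|}^\infty v^{D-3}f(v)dv.
\end{equation*}
The integral increases to a finite positive limit as $|\mu|\to0$. Hence $\lambda=1$ by (W1), and the posterior of $w$ converges to (\ref{limpost}) with $a=1$.

The data have the same law in both models. Given the data, the distance between the traces is at most the sum of the distances for the individual draws. By Proposition \ref{p:newton} and bounded convergence, the upper limit is at most $S\,\Prob(\Gamma_{D/2}>t\Gamma'_{D/2})$, with independent gamma variables. Apply Markov's inequality to $\exp\{u(\Gamma_{D/2}-t\Gamma'_{D/2})\}$ with $u=(t-1)/(2t)$.
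\end{proof}

For $t=2$ and $D=1000$, the bound is $S(8/9)^{500}<3\times10^{-26}S$. In the limit, $10^{24}$ log-likelihood values cannot separate $\lambda=1$ from $\lambda=500$ with average success probability above $0.52$, even when the data and $q$ are known.

\section{Discussion}
\label{sec:dis}

We have determined how far the estimator of \cite{Imai} can be improved among functions of one trace. At its own temperature, and in the range stated after Proposition \ref{p:varlow}, only a constant factor in the number of draws can be gained. The temperature need not depend on $n$: for bounded thresholds, any fixed $t<1$ works at a cost independent of the dimension. This independence is lost exactly at the ordinary posterior. Moreover, no fixed temperature keeps the cost polynomial in the threshold.

The results take $n\to\infty$ first and assume exact independent draws, so they do not address mixing times or finite-sample bias. The lower bounds concern total log-likelihood values and, except for Corollary \ref{c:net}, one data set. They do not cover procedures that also use parameters, gradients or the likelihoods of individual observations, such as that of \cite{Takio}. Nor do they cover procedures that evaluate $K$ from a known $q$. The constants in Proposition \ref{p:upper} are large, and $\widehat{\lambda_{\mathbb X}}$ serves to show that the exponents in $D$ are attained.

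Three quantities remain undetermined: the best power of $1/\epsilon$ at a fixed temperature, the exact growth in $\Lambda$ in Proposition \ref{p:super}, and the exponent of $D$ at $t=1$ for a fixed $\epsilon$.

\begin{appendices}
\section{Assumptions}

Assumptions (a)--(d) are the fundamental conditions of \cite{W13}, which \cite{Imai} also adopts. Assumption (e) is realizability. Write $f(x,\theta)=\log\{q(x)/p(x|\theta)\}$.

\medskip
\noindent{\it Assumption (a)}. The set $\Omega$ is a compact subset of a Euclidean space, has nonempty interior, and is given by finitely many analytic inequalities.

\noindent{\it Assumption (b)}. The prior density is $\varphi_1\varphi_2$, with $\varphi_1\ge0$ analytic and $\varphi_2>0$ smooth.

\noindent{\it Assumption (c)}. For some $s\ge6$, the map $\theta\mapsto f(\cdot,\theta)$ is analytic from a neighborhood of $\Omega$ into $L^s(q)$.

\noindent{\it Assumption (d)}. There is $C$ such that $\int f(x,\theta)^2q(x)dx\le CK(\theta)$ whenever $K(\theta)$ is small enough.

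\noindent{\it Assumption (e)}. The set $\{K=0\}$ contains an interior point of the support of $\varphi$ and has prior probability zero.
\end{appendices}

\end{document}
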